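# A Short Convergence Proof for the Spectral Fletcher–Reeves Method in Bi-criteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Elboulqe and El Maghri for their spectral Fletcher–Reeves conjugate gradient method (SFRCG). After rescaling, each search direction is the orthogonal projection of the previous one onto a hyperplane. Pythagoras' theorem then bounds the directions, a one-line identity gives descent for both criteria, and Rolle's theorem bounds the steplength from below. We assume only that the two $\mathcal C^1$ criteria have Lipschitz gradients on the initial level set and that one of them is bounded below there. These hypotheses are weaker than the original ones. Under them, the smallest squared stationarity measure among the first $k$ iterates is $O(1/\ln k)$.

**Keywords.** Multicriteria optimization, Pareto critical point, spectral conjugate gradient method, orthogonal projection, Armijo line search.

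## 1 Introduction

When two objectives compete, one usually cannot minimize both at once, and one looks instead for points at which they cannot be improved together. Descent methods that do this without fixing weights in advance go back to Mukai [10] and to Fliege and Svaiter [6]. This note concerns one such method for the problem

$$(P)\qquad \underset{x\in\mathbb R^n}{\text{Minimize}}\ F(x):=\big(F_1(x),F_2(x)\big),$$

where $F_1,F_2:\mathbb R^n\to\mathbb R$ are of class $\mathcal C^1$.

For a single objective, the Fletcher–Reeves (FR) method adds a multiple of the previous direction to the negative gradient. Its classical analysis, due to Zoutendijk [13] and Al-Baali [1], compares the total decrease of the objective with the harmonic series. Zhang, Zhou and Li [12] multiplied the gradient term by a spectral parameter, which gives descent for any line search and convergence with Armijo-type steps. Cheng [4] showed how to obtain directions of this kind by projecting the previous direction onto the orthogonal complement of the gradient.

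Conjugate gradient methods were carried over to vector optimization by Lucambio Pérez and Prudente [8], who recently proved convergence of the pure FR method under suitable Wolfe-type conditions [9]. Berkemeier, Sonntag and Peitz [3] constructed multiobjective directions with guaranteed descent and combined them with backtracking. The work closest to ours is that of Elboulqe and El Maghri [5], who extended the method of [12] to $(P)$. Their SFRCG algorithm uses an explicit convex combination $g^k$ of the two gradients. Their main result [5, Theorem 2.1] is that $\liminf_k\|g^k\|=0$ if the initial level set is bounded and the gradients are Lipschitz on a neighbourhood of it.

Our purpose is to prove this theorem more simply, for the same algorithm. First, we rescale the directions so that their recursion becomes a projection, and read off their growth and their descent property. Next, we apply Rolle's theorem at the first steplength that fails the Armijo test, which gives both the existence of the step and a lower bound for it. Finally, we sum the resulting decreases. The projection viewpoint is indebted to [4], and the final summation is the classical one of [1, 13], also used in [5, 12]. No result from these papers is used in the proofs.

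## 2 The SFRCG method and its analysis

### 2.1 The rescaled descent scheme

Inequalities between vectors are componentwise. A point is *Pareto critical* if some convex combination of $\nabla F_1$ and $\nabla F_2$ vanishes there. At an iterate $x^k$, write $g_i^k=\nabla F_i(x^k)$ and $h^k=g_1^k-g_2^k$. The scheme of [5] is

$$g^k=g_2^k+\lambda_kh^k,\qquad d^0=-g^0,\qquad d^k=-\theta_kg^k+\beta_kd^{k-1}\quad(k\ge1),\tag{1}$$

where

$$\theta_k=\frac{\langle g^k-g^{k-1},d^{k-1}\rangle}{\|g^{k-1}\|^2},\qquad \beta_k=\frac{\|g^k\|^2}{\|g^{k-1}\|^2},\tag{2}$$

and the weight $\lambda_k\in[0,1]$ is

$$\lambda_k=\begin{cases}1,&\text{if } (0\le a_k\le-b_k)\text{ or }(a_k<0\text{ and }a_k\le-2b_k),\\ 0,&\text{if } (a_k\ge0\text{ and }b_k>0)\text{ or }(a_k<0\text{ and }a_k>-2b_k),\\ -b_k/a_k,&\text{if } 0\le-b_k<a_k.\end{cases}\tag{3}$$

Here $a_0=\|h^0\|^2$, $b_0=\langle h^0,g_2^0\rangle$ and, for $k\ge1$,

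$$\begin{aligned}a_k&=\frac{\|h^k\|^2\langle g_2^k-g^{k-1},d^{k-1}\rangle-\langle h^k,g_2^k\rangle\langle h^k,d^{k-1}\rangle}{\|g^{k-1}\|^2},\\ b_k&=\frac{\langle h^k,g_2^k\rangle\langle g_2^k-g^{k-1},d^{k-1}\rangle-\|g_2^k\|^2\langle h^k,d^{k-1}\rangle}{\|g^{k-1}\|^2}.\end{aligned}\tag{4}$$

We work throughout with the rescaled directions

$$u^k=\frac{d^k}{\|g^k\|^2}.$$

The conventions $u^{-1}=0$ and $\theta_0=1$ let us treat $k=0$ like any other index.

**Proposition 2.1** *If $g^0,\dots,g^k$ are nonzero, then*

*(i)* $\ \langle g^k,u^k\rangle=-1\ $ *and* $\ \|u^k\|^2\le\sum_{l=0}^k\|g^l\|^{-2}$;

*(ii)* $\ \langle g_i^k,u^k\rangle\le-1\ $ *for* $i=1,2$.

**Proof** We use induction on $k$. Put $u=u^{k-1}$ and drop the index $k$ from the other symbols. For $k\ge1$ we know that $\langle g^{k-1},u\rangle=-1$, so (1) and (2) read

$$\theta=1+\langle g,u\rangle,\qquad d=\|g\|^2u-\theta g.\tag{5}$$

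These formulas also hold for $k=0$.

(i) By (5),

$$u^k=\Big(u-\frac{\langle g,u\rangle}{\|g\|^2}\,g\Big)-\frac{g}{\|g\|^2}.$$

The term in parentheses is the orthogonal projection of $u$ onto $g^\perp$. Hence $\langle g,u^k\rangle=-1$, and Pythagoras' theorem gives $\|u^k\|^2\le\|u\|^2+\|g\|^{-2}$. This proves (i).

(ii) The definitions of $a$ and $b$ say exactly that $a=\langle h,w\rangle$ and $b=\langle g_2,w\rangle$, where

$$w=\big(1+\langle g_2,u\rangle\big)h-\langle h,u\rangle g_2 .$$

Adding a multiple of $h$ to $g_2$ does not change $w$. We may therefore replace $g_2$ by $g$ in this formula, which gives $w=\theta h-\langle h,u\rangle g$. By (5),

$$s:=a\lambda+b=\langle g,w\rangle=\theta\langle h,g\rangle-\|g\|^2\langle h,u\rangle=-\langle h,d\rangle.\tag{6}$$

In the first line of (3), $\lambda=1$ and $s=a+b\le0$. In the second, $\lambda=0$ and $s=b>0$. In the third, $s=0$. So in every case

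$$\langle g_1-g,d\rangle=-(1-\lambda)s\le0,\qquad \langle g_2-g,d\rangle=\lambda s\le0.$$

Dividing by $\|g\|^2$ and using (i) gives (ii). □

**Remark 2.1** The proof shows that $u^k$ is the point nearest to $u^{k-1}$ on the hyperplane $\{v:\langle g^k,v\rangle=-1\}$. In other words, the direction update is one step of Kaczmarz's projection method [7].

### 2.2 Estimating the steplength

Fix $\rho_1\in\,]0,1[$ and $\rho_2\ge0$ (in [5], $\rho_2>0$). The steplength $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ that passes the following test of Armijo type [2]:

$$F_i(x^k+td^k)<F_i(x^k)+\rho_1t\langle g^k,d^k\rangle-\rho_2t^2\|d^k\|^2,\qquad i=1,2.\tag{7}$$

Let $\mathcal L=\{x\in\mathbb R^n:F(x)\le F(x^0)\}$. The next proof looks at the first point where the test fails, a standard device in the theory of line searches (compare [11, Lemma 3.1]).

**Proposition 2.2** *Suppose that $\nabla F_1$ and $\nabla F_2$ are $L$-Lipschitz on $\mathcal L$, with $L\ge1$. If $x^k\in\mathcal L$ and $g^0,\dots,g^k$ are nonzero, then $t_k$ exists and*

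$$F_i(x^k)-F_i(x^k+t_kd^k)\ge\frac{c}{\|u^k\|^2},\quad i=1,2,\qquad\text{where}\quad c=\frac{\rho_1(1-\rho_1)}{2(L+2\rho_2)}.\tag{8}$$

**Proof** Put $\tau=t\|g^k\|^2$. By Proposition 2.1(i), the test (7) asks that the two functions

$$\varphi_i(\tau)=F_i(x^k+\tau u^k)-F_i(x^k)+\rho_1\tau+\rho_2\tau^2\|u^k\|^2$$

be negative at $\tau$. We have $\varphi_i(0)=0$ and, by Proposition 2.1(ii), $\varphi_i'(0)\le\rho_1-1<0$. So all small $\tau>0$ pass.

If some $\tau>0$ fails, then by continuity there is a smallest such value $T$. Both functions are nonpositive on $[0,T]$, so the segment from $x^k$ to $x^k+Tu^k$ lies in $\mathcal L$. Also $\varphi_i(T)=0$ for some $i$. Rolle's theorem gives $\sigma\in\,]0,T[$ with $\varphi_i'(\sigma)=0$, and then

$$1-\rho_1\le\varphi_i'(\sigma)-\varphi_i'(0)\le(L+2\rho_2)\,T\,\|u^k\|^2.$$

Thus every positive $\tau$ smaller than

$$\bar\tau=\frac{1-\rho_1}{(L+2\rho_2)\|u^k\|^2}$$

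passes the test. The halving starts at $\tau=\|g^k\|^2$, and $\|g^k\|^2\ge\|u^k\|^{-2}\ge\bar\tau$ by Proposition 2.1(i) and the Cauchy–Schwarz inequality. It therefore stops at some $\tau\ge\bar\tau/2$, where each criterion has decreased by at least $\rho_1\tau\ge c/\|u^k\|^2$. □

### 2.3 Global convergence of SFRCG

The algorithm of [5] can now be stated in full.

**SFRCG algorithm**

- **Step 0.** Choose $x^0\in\mathbb R^n$, $\rho_1\in\,]0,1[$ and $\rho_2\ge0$. Set $k=0$.
- **Step 1.** Compute $\lambda_k$, $g^k$ and $d^k$ from (1)–(4).
- **Step 2.** If $g^k=0$, stop: $x^k$ is Pareto critical.
- **Step 3.** Take the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ satisfying (7).
- **Step 4.** Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

**Assumption A**

1. One of the criteria, say $F_1$, is bounded below on $\mathcal L$.
2. Both gradients are $L$-Lipschitz on $\mathcal L$. Enlarging $L$ if necessary, we take $L\ge1$.

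The hypotheses of [5] are that $\mathcal L$ is bounded, hence compact, and that the gradients are Lipschitz on a neighbourhood of $\mathcal L$. They imply Assumption A, so the following theorem contains [5, Theorem 2.1].

**Theorem 2.1** *Under Assumption A, the SFRCG algorithm is well defined. Either it stops at a Pareto critical point, or*

$$\liminf_{k\to\infty}\|g^k\|=0.$$

*More precisely, with $\Delta=F_1(x^0)-\inf_{\mathcal L}F_1$ and $c$ as in (8), every index $k$ reached by the algorithm satisfies*

$$\min_{0\le l\le k}\|g^l\|^2\le\frac{\Delta}{c\,\ln(k+2)}.\tag{9}$$

**Proof** By Proposition 2.2 and induction, every step exists and every iterate lies in $\mathcal L$. Let $m$ be the left-hand side of (9); we may assume $m>0$. Proposition 2.1(i) gives $\|u^l\|^2\le(l+1)/m$ for $l\le k$. Summing (8), we obtain

$$\Delta\ \ge\ \sum_{l=0}^k\frac{c}{\|u^l\|^2}\ \ge\ c\,m\sum_{l=0}^k\frac1{l+1}\ \ge\ c\,m\ln(k+2),$$

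which is (9). If the algorithm never stops, the numbers $\|g^k\|$ are all positive and, by (9), their infimum is zero. Their lower limit is therefore zero. □

## 3 Comparison with the original proof

The descent inequalities, the identity (6) and the growth bound for $\|u^k\|^2=\|d^k\|^2/\|g^k\|^4$ are already present in [5]. The simplification lies in how they are obtained and in what is no longer needed.

*Descent.* The proof of [5, Proposition 2.1] introduces an auxiliary quadratic program, solves it through the KKT conditions and a case analysis, treats $k=0$ separately, and checks (6) by a long expansion. Here (6) follows because $w$ is unchanged when $g_2$ is replaced by $g$, and the signs are read directly from (3).

*Growth of the directions.* In [5] this is a separate computation, which expands $\|d^k\|^2$ and completes a square in $\theta_k$. Here it comes from the same orthogonal decomposition that gives $\langle g^k,u^k\rangle=-1$.

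*Line search.* In [5], existence of the step is proved by a Taylor remainder argument. A further three-part lemma shows that two series converge, uses $t_k\|d^k\|\to0$ to place the last rejected trial point in the Lipschitz neighbourhood for large $k$, and derives a Zoutendijk-type condition. Proposition 2.2 replaces all of this by one estimate, valid from the first iteration and proved without leaving $\mathcal L$. This is why the neighbourhood, the boundedness of $\mathcal L$ and the condition $\rho_2>0$ can be dropped, and why the constant in (9) is explicit.
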